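\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{defi}[theo]{Definition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{rema}[theo]{Remark}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{assumption}[theo]{Assumption}

\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\svs}{\sigma_\eps}
\newcommand{\aleps}{\alpha_\eps}
\newcommand{\rhoeps}{\rho_\eps}
\newcommand{\bigO}{\mathcal O}
\renewcommand\Re{\operatorname{Re}}
\renewcommand\Im{\operatorname{Im}}

\title{The worst-case iteration count of criss-cross algorithms\\
for the spectral value set abscissa and radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, how many iterations the criss-cross algorithms for the $\eps$-pseudospectral and $\eps$-spectral value set abscissa and radius need in the worst case.
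For a system of order $n$ with invertible $E$ and $d=\eps\|D\|_2<1$, in exact arithmetic and with globally optimal horizontal/radial searches, $\bigO(\log\frac{n}{(1-d)\delta})$ iterations reduce the error, relative to the size of the set, to $\delta$.
No regularity assumption is needed, and the bound is sharp for $n\ge6$ and $\delta\le2^{-7}$.
The proof rests on a weighted integral of the logarithm of the norm of the transfer function, which every iteration divides by at least $\sqrt2$.
We also show that the cheaper root-finding searches of Benner and Mitchell can be exponentially worse.
If the root finder stops at the first sufficiently wide gap in the set, their abscissa algorithm can need $\Omega(n)$ iterations to reach a fixed accuracy, even for pseudospectra.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $A,E\in\C^{n\times n}$, $B\in\C^{n\times m}$, $C\in\C^{p\times n}$, and $D\in\C^{p\times m}$, with $E$ invertible, define the linear system
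\begin{equation}
\label{eq:lti}
E\dot x=Ax+Bu,\qquad y=Cx+Du.
\end{equation}
Closing the loop with an uncertain gain, $u=\Delta y$, turns \eqref{eq:lti} into $E\dot x=M(\Delta)x$, where
\[
M(\Delta)\coloneqq A+B\Delta(I-D\Delta)^{-1}C.
\]
The eigenvalues that the pencil $(M(\Delta),E)$ can have when $\|\Delta\|_2\le\eps$ form the \emph{$\eps$-spectral value set} \cite{HinP05}.
For $B=C=E=I$ and $D=0$, this is the \emph{$\eps$-pseudospectrum} of $A$ \cite{TreE05}.
The largest real part $\aleps$ attained in the set decides whether \eqref{eq:lti} is robustly stable, and the largest modulus $\rhoeps$ does the same in discrete time.

The standard way to compute these quantities accurately is a \emph{criss-cross} algorithm.
To find $\aleps$, it intersects the set with a vertical line, searches horizontally from the midpoint of each resulting interval, and moves the line to the rightmost point found.
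Burke, Lewis, and Overton introduced it for pseudospectra \cite{BurLO03}, building on the Hamiltonian eigenvalue test of Byers \cite{Bye88}.
Mengi and Overton gave the version for the radius \cite{MenO05}.
Benner and Mitchell extended both to spectral value sets and replaced the globally optimal horizontal/radial searches by much cheaper root finding \cite{BenM19}.
They noted that this might increase the number of iterations, but in their experiments no variant used more than seven vertical or circular searches.
See \cite{MehM24} for matrix polynomials and \cite{NofP26} for a recent survey.

The published theory does not account for such small counts.
It consists of global convergence without a rate, and of local quadratic convergence when the optimal points are regular \cite{BurLO03,MenO05,MehM24}.
Neither says how long it takes to get near the solution.
For the related midpoint iteration for the $\mathcal H_\infty$ norm \cite{BoyB90}, a global rate is easy to obtain, because successive level sets are nested and the longest interval is halved at each step.
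Cross sections on different vertical lines are not nested, and plane geometry alone gives no bound.
On a thin ellipse contained in the strip $|y-x|\le\omega$, for example, a criss-cross step advances by at most $2\omega$.

In this work, we find the order of the worst-case iteration count in exact arithmetic.
Throughout, $d\coloneqq\eps\|D\|_2<1$, and the iteration starts beyond the spectrum.
First, with globally optimal searches, the abscissa of a set lying in a disc of radius $R$ is computed to within $\delta R$ once the number of iterations reaches
\[
2\log_2\frac{n}{1-d}+6\log_2\frac1\delta+16
\]
(Theorem~\ref{thm:abs}).
Here $n$ can be replaced by the logarithm of the peak of $\eps\|G\|_2$ on the first vertical line, where $G$ is the transfer function, which gives a dimension-free bound.
Second, after the usual initial radial search, the radius is computed to relative accuracy $\delta$ once the count reaches $3\log_2\frac n{1-d}+6\log_2\frac1\delta+26$ (Theorem~\ref{thm:rad}).
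Third, none of the three logarithms can be removed: for $n\ge6$ and $\delta\le2^{-7}$, the worst case of each algorithm is
\[
\Theta\Big(\log n+\log\frac1{1-d}+\log\frac1\delta\Big)
\]
(Corollary~\ref{cor:sharp}), and no other choice of search points within the cross sections improves this order.
Finally, the concern raised in \cite{BenM19} is justified in the worst case.
With a root finder that is local in the sense of Definition~\ref{def:local}, the abscissa algorithm of that paper can need a number of iterations proportional to $n$ to reach a fixed accuracy (Theorem~\ref{thm:root}).

What separates a spectral value set from a thin ellipse is that $\ln\|G\|_2$ is subharmonic, a property brought into systems theory by Boyd and Desoer \cite{BoyD85}.
It is classical, going back at least to Carleman \cite{Car33}, that subharmonic functions in narrow regions can be controlled through convexity of their integral means; see also \cite{Aik87}.
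Our Lemma~\ref{lem:convex} is a statement of this kind.
The new ingredient is a weight, made of semicircles over the gaps between the lines already searched, for which such a mean contracts by a universal factor at every step.
We are not aware of an earlier published global iteration bound for these algorithms.

In \S\ref{sec:svs}, we define the iterations and prove two estimates for $G$.
The contraction is established in \S\ref{sec:potential}, and it is applied to the abscissa in \S\ref{sec:abs} and to the radius in \S\ref{sec:rad}.
Lower bounds follow in \S\ref{sec:lower}, root finding is treated in \S\ref{sec:root}, and \S\ref{sec:conclusion} lists what remains open.

\section{Spectral value sets and the criss-cross iterations}
\label{sec:svs}

Fix $\eps>0$ with $d=\eps\|D\|_2<1$, and let $G(z)\coloneqq C(zE-A)^{-1}B+D$.
The $\eps$-spectral value set is compact and satisfies
\begin{equation}
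\label{eq:svs}
\svs=\sigma(A,E)\cup\{z\notin\sigma(A,E):\eps\|G(z)\|_2\ge1\};
\end{equation}
see \cite[\S5.2]{HinP05} and \cite[\S2]{BenM19}.
We write $\alpha(A,E)$ and $\rho(A,E)$ for the spectral abscissa and radius, and $\ln^+t\coloneqq\max\{\ln t,0\}$.
To disregard uncontrollable or unobservable eigenvalues, one can apply everything below to a minimal realization.

\subsection{The abscissa and radius iterations}

The \emph{abscissa iteration} starts from any $\eta_0$ with $\alpha(A,E)<\eta_0\le\aleps$.
Given $\eta_j$, a vertical search computes the \emph{break points}, namely the real $y$ for which $\eps^{-1}$ is a singular value of $G(\eta_j+\ii y)$.
They come from the imaginary eigenvalues of a regular pencil of order $2n$ \cite[\S3.1]{BenM19}, so there are finitely many.
A \emph{cross section} is an interval between two distinct consecutive break points on which $\eta_j+\ii y\in\svs$.
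Let $\Psi_j$ be the set of midpoints of the cross sections.
Horizontal searches along the lines $\Im z=\psi$, $\psi\in\Psi_j$, then produce $\eta_{j+1}\in[\eta_j,\aleps]$.
\emph{Globally optimal} searches produce
\begin{equation}
\label{eq:global}
\eta_{j+1}=\max\{\Re z:z\in\svs,\ \Im z\in\Psi_j\}.
\end{equation}
If $\Psi_j$ is empty, we put $\eta_{j+1}=\eta_j$.

The \emph{radius iteration} is the same, with circles $|z|=\eta_j$, arcs, and rays from the origin in place of vertical lines, intervals, and horizontal lines.
It starts from $\eta_0$ with $\rho(A,E)<\eta_0\le\rhoeps$ such that the first circle has finitely many break points and
\begin{equation}
\label{eq:ray}
re^{\ii\theta_0}\notin\svs\quad\text{for some angle $\theta_0$ and all } r>\eta_0.
\end{equation}
The initial radial search and the safeguard of \cite[\S2.5]{MenO05} are designed to supply such a start.
By \eqref{eq:ray}, all larger circles also have finitely many break points \cite[\S5.3]{BenM19}.

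\begin{defi}
The step from $\eta_j$ to $\eta_{j+1}$ is \emph{complete} if none of the lines (rays) given by $\Psi_j$ contains a point of $\svs$ whose real part (modulus) exceeds $\eta_{j+1}$.
\end{defi}

With globally optimal searches, every step is complete.
A step based on root finding is complete unless one of the lines (rays) reenters $\svs$ beyond the new estimate.

\begin{defi}
The \emph{relative error} of an estimate $\eta$ is $(\aleps-\eta)/R_\eps$ for the abscissa, where $R_\eps$ is the radius of the smallest closed disc containing $\svs$.
For the radius, it is $\ln(\rhoeps/\eta)$, which is at least $(\rhoeps-\eta)/\rhoeps$.
\end{defi}

\subsection{Growth and decay of the norm of the transfer function}

Since $\|G(z)\|_2=\max|u^*G(z)v|$ over unit vectors $u$ and $v$, the function $\ln^+(\eps\|G\|_2)$ is continuous and subharmonic off the spectrum.
For the same reason, the maximum principle and Hadamard's three-lines and three-circles theorems hold for $\|G\|_2$.
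The order $n$ and the parameter $d$ enter our upper bounds only through the next lemma.

\begin{lemm}
\label{lem:growth}
Let $\svs$ lie in the disc $|z-z_0|\le R$, $R>0$, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $(A,E)$. Then
\begin{align}
\ln^+(\eps\|G(z)\|_2)&\le\sum_{j=1}^n\ln\frac{2R}{|z-\lambda_j|}&&\text{if } |z-z_0|\le R,\ z\notin\sigma(A,E),\label{eq:growth}\\
\ln(\eps\|G(z)\|_2)&\le-\tfrac13(1-d)&&\text{if } |z-z_0|\ge2R.\label{eq:decay}
\end{align}
\end{lemm}

\begin{proof}
By \eqref{eq:svs}, $\eps\|G\|_2<1$ outside the disc.
By continuity, the matrix polynomial $\eps G(z)\prod_j(z-\lambda_j)$ therefore has norm at most $(2R)^n$ on the boundary circle, and hence inside it.
Each term of the sum in \eqref{eq:growth} is nonnegative, so \eqref{eq:growth} follows.

For unit vectors $u$ and $v$, the function $\omega\mapsto\eps u^*G(z_0+R/\omega)v$ is holomorphic and bounded by $1$ in the unit disc, and its modulus at $0$ is at most $d$.
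By the Schwarz--Pick lemma, its modulus for $|\omega|\le\frac12$ is at most
\[
\frac{d+1/2}{1+d/2}=1-\frac{1-d}{2+d}\le e^{-(1-d)/3}.\qedhere
\]
\end{proof}

\section{A potential for criss-cross iterations}
\label{sec:potential}

We treat the abscissa and the radius together by working with an abstract function on a half-strip.

\begin{assumption}
\label{ass:v}
The function $v:[\eta_0,\infty)\times[a,b]\to[0,\infty)$ is continuous, is subharmonic in the interior, and vanishes when $y\in\{a,b\}$ and when $x\ge\eta_\star$. Moreover, for some $\kappa>0$,
\begin{equation}
\label{eq:slope}
\max_y v(x,y)\ge\kappa(\eta_\star-x)\qquad\text{for }\eta_0\le x\le\eta_\star.
\end{equation}
\end{assumption}

\begin{defi}
A height $y\in[a,b]$ is \emph{clear from $\eta$} if $v(x,y)=0$ for all $x\ge\eta$.
A finite set $\Psi\subset[a,b]$ \emph{bisects the line $x=\eta$} if every $y$ with $v(\eta,y)>0$ lies in a closed interval whose midpoint is in $\Psi$ and on whose interior $v(\eta,\cdot)$ is positive.
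\end{defi}

Let $Y\subset[a,b]$ be a finite set containing $a$ and $b$.
Its \emph{gaps} are the intervals $[a',b']$ between consecutive elements.
Define the weight $w_Y$ and the \emph{potential} $\Phi$ by
\[
w_Y(y)\coloneqq\sqrt{(y-a')(b'-y)}\quad\text{on each gap }[a',b'],\qquad
\Phi(\eta,Y)\coloneqq\int_a^bv(\eta,y)\,w_Y(y)\,dy.
\]
The graph of $w_Y$ is a row of semicircles, and adding points to $Y$ can only decrease $w_Y$.
In the application, $Y$ will record the heights searched so far.

\subsection{Moving the vertical line}

\begin{lemm}
\label{lem:convex}
Let $a'<b'$ be clear from $\eta$, and let $\varphi\ge0$ be continuous and concave on $[a',b']$.
Then $F(x)\coloneqq\int_{a'}^{b'}v(x,y)\varphi(y)\,dy$ is convex and nonincreasing on $[\eta,\infty)$.
If $\varphi$ is also $C^2$ in $(a',b')$, then
\begin{equation}
\label{eq:green}
\int_\eta^\infty(x-\eta)\int_{a'}^{b'}v(x,y)\,|\varphi''(y)|\,dy\,dx\le F(\eta).
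\end{equation}
\end{lemm}

\begin{proof}
Let $\mu\coloneqq-\varphi''$, a nonnegative measure on $(a',b')$.
For $s>0$, the function $\max\{v-s,0\}$ on $[\eta,\infty)\times[a',b']$ is subharmonic.
By uniform continuity, it vanishes for $y$ near $a'$ and $b'$.
Extend it by zero in $y$ and convolve it with a radial mollifier of small radius $t$.
The result $V$ is smooth, nonnegative, and subharmonic for $x>\eta+t$.
It vanishes for large $x$ and for $y$ outside a compact subset of $(a',b')$.
Thus $F_V(x)\coloneqq\int V(x,y)\varphi(y)\,dy$ satisfies
\[
F_V''(x)=\int V_{xx}\,\varphi\,dy\ge-\int V_{yy}\,\varphi\,dy=\int V\,d\mu\ge0.
\]
So $F_V$ is convex, and for $\xi>\eta+t$,
\[
F_V(\xi)=\int_\xi^\infty(x-\xi)F_V''(x)\,dx\ge\int_\xi^\infty(x-\xi)\int V\,d\mu\,dx.
\]
Let $t\to0$, using uniform convergence, and then $s\to0$ and $\xi\to\eta$, using monotone convergence and the continuity of $F$.
This proves that $F$ is convex and that \eqref{eq:green} holds.
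A nonnegative convex function that vanishes for large $x$ is nonincreasing.
\end{proof}

\subsection{Adding the midpoints}

The weight $w_{Y\cup\Psi}$ is not concave on the gaps of $Y$, so Lemma~\ref{lem:convex} does not apply to it.
The reason for choosing semicircles is that even its concave envelope is smaller than $w_Y$ by a fixed factor on the cross sections.

\begin{lemm}
\label{lem:discs}
Let $a'<\psi<b'$. There is a continuous concave function $\varphi_\psi\ge w_{\{a',\psi,b'\}}$ on $[a',b']$ such that
\begin{equation}
\label{eq:discs}
\varphi_\psi(y)\le\frac{w_{\{a',b'\}}(y)}{\sqrt2}\qquad\text{whenever}\qquad\frac{a'+y}2\le\psi\le\frac{y+b'}2.
\end{equation}
\end{lemm}

\begin{proof}
After an affine change of variable, $[a',b']=[0,1]$.
Let $w(y)=\sqrt{y(1-y)}$, $y_1=\psi^2$, and $y_2=2\psi-\psi^2$, so that $y_1<\psi<y_2$.
The affine function
\[
T(y)\coloneqq\frac{\psi^2+(1-2\psi)y}{2\sqrt{\psi(1-\psi)}}
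\]
is positive on $[0,1]$ and satisfies
\[
T(y)^2-y(\psi-y)=\frac{(y-y_1)^2}{4\psi(1-\psi)},\qquad
T(y)^2-(y-\psi)(1-y)=\frac{(y-y_2)^2}{4\psi(1-\psi)}.
\]
It is therefore the common tangent of the two semicircles, touching them at $y_1$ and $y_2$.
Let $\varphi_\psi$ follow the first semicircle on $[0,y_1]$, the tangent on $[y_1,y_2]$, and the second semicircle on $[y_2,1]$.
This function is concave and lies above both semicircles.

If $y\le y_1$ and $\psi\le(y+1)/2$, then $\psi-y\le(1-y)/2$, and so $\varphi_\psi(y)^2=y(\psi-y)\le w(y)^2/2$.
This covers $y=y_1$, because $\psi\le(\psi^2+1)/2$ always holds.
By symmetry, the same bound holds if $y\ge y_2$ and $\psi\ge y/2$, which covers $y=y_2$.
Finally, the concave function $w/\sqrt2-T$ is nonnegative at $y_1$ and $y_2$, and hence between them.
\end{proof}

\begin{theo}
\label{thm:contract}
Let $\eta\le\eta'$. Suppose that the elements of $Y$ are clear from $\eta$ and that $\Psi$ bisects the line $x=\eta$. Then
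\[
\Phi(\eta',Y\cup\Psi)\le\frac{\Phi(\eta,Y)}{\sqrt2}.
\]
\end{theo}

\begin{proof}
Fix a gap $[a',b']$ of $Y$.
Let $\varphi$ be the pointwise minimum of $w_Y$ and the functions $\varphi_\psi$ for $\psi\in\Psi\cap(a',b')$.
Then $\varphi$ is continuous and concave, and $\varphi\ge w_{Y\cup\Psi}$ on the gap.

Suppose that $y$ is in the gap and $v(\eta,y)>0$, so that $a'<y<b'$.
Take an interval containing $y$, with midpoint $\psi\in\Psi$, on whose interior $v(\eta,\cdot)>0$.
Since $v(\eta,a')=v(\eta,b')=0$, this interval lies in $[a',b']$.
Its left endpoint is in $[a',y]$ and its right endpoint is in $[y,b']$, so $\psi$ satisfies the condition in \eqref{eq:discs}.
Thus $\varphi(y)\le w_Y(y)/\sqrt2$ wherever $v(\eta,y)>0$.
By Lemma~\ref{lem:convex},
\[
\int_{a'}^{b'}v(\eta',y)w_{Y\cup\Psi}\,dy
\le\int_{a'}^{b'}v(\eta',y)\varphi\,dy
\le\int_{a'}^{b'}v(\eta,y)\varphi\,dy
\le\frac1{\sqrt2}\int_{a'}^{b'}v(\eta,y)w_Y\,dy.
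\]
Now sum over the gaps.
\end{proof}

\subsection{From the potential to the error}

The potential could be small merely because $Y$ is dense.
The next lemma shows that, when the heights in $Y$ are clear, a small potential nevertheless forces a small error.

\begin{lemm}
\label{lem:error}
If $\eta_0\le\eta\le\eta_\star$ and the elements of $Y$ are clear from $\eta$, then
\[
\kappa(\eta_\star-\eta)^3\le\frac{64}{\pi\sqrt6}\,\Phi(\eta,Y)\le8.32\,\Phi(\eta,Y).
\]
\end{lemm}

\begin{proof}
Let $e=\eta_\star-\eta>0$ and $\Phi=\Phi(\eta,Y)$.
All double integrals are over $[\eta,\eta_\star]\times[a,b]$.
By Lemma~\ref{lem:convex}, $\Phi(x,Y)$ is convex in $x$.
It vanishes at $\eta_\star$, so $\Phi(x,Y)\le\Phi\cdot(\eta_\star-x)/e$ on $[\eta,\eta_\star]$, and
\[
\iint(x-\eta)\,v\,w_Y\le\frac{e^2}6\,\Phi.
\]
Inside a gap of length $2r$, we have $|w_Y''|=r^2/w_Y^3\ge1/w_Y$.
Summing \eqref{eq:green} over the gaps therefore gives $\iint(x-\eta)\,v/w_Y\le\Phi$.
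By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:mass}
\iint(x-\eta)\,v\le\frac{e\,\Phi}{\sqrt6}.
\end{equation}

Extended by zero for $y\notin[a,b]$, the function $v$ is subharmonic in the half-plane $x>\eta_0$.
By \eqref{eq:slope}, there is a point on the line $x=\eta+3e/4$ where $v\ge\kappa e/4$.
On the disc of radius $e/2$ about this point, $x-\eta\ge e/4$.
By the sub-mean value inequality, the left side of \eqref{eq:mass} is thus at least
\[
\frac e4\cdot\frac{\pi e^2}4\cdot\frac{\kappa e}4=\frac{\pi\kappa e^4}{64}.\qedhere
\]
\end{proof}

\begin{theo}
\label{thm:abstract}
Let Assumption~\ref{ass:v} hold and let $\eta_0\le\eta_1\le\dots\le\eta_j\le\eta_\star$.
Suppose that, for at least $k$ indices $i<j$, some set $\Psi_i$ bisects the line $x=\eta_i$ and consists of heights that are clear from $\eta_{i+1}$. Then
\begin{equation}
\label{eq:abstract}
(\eta_\star-\eta_j)^3\le\frac{4.16\,(b-a)\,J}{\kappa}\,2^{-k/2},\qquad\text{where } J\coloneqq\int_a^bv(\eta_0,y)\,dy.
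\end{equation}
\end{theo}

\begin{proof}
Let $Y_0=\{a,b\}$.
Put $Y_{i+1}=Y_i\cup\Psi_i$ for the indices in the hypothesis and $Y_{i+1}=Y_i$ for the others.
By induction, the elements of $Y_i$ are clear from $\eta_i$.
Steps of the first kind divide $\Phi(\eta_i,Y_i)$ by at least $\sqrt2$, by Theorem~\ref{thm:contract}.
The other steps do not increase it, by Lemma~\ref{lem:convex}.
Since $\Phi(\eta_0,Y_0)\le(b-a)J/2$, the result follows from Lemma~\ref{lem:error}.
\end{proof}

\section{The abscissa algorithm}
\label{sec:abs}

\begin{theo}
\label{thm:abs}
Let $\svs$ lie in a closed disc of radius $R$, and define
\[
\Gamma\coloneqq\sup_{y}\eps\|G(\eta_0+\ii y)\|_2,\qquad\nu\coloneqq\frac{\min\{n,\ln^+\Gamma\}}{1-d}.
\]
If at least $k$ of the first $j$ steps of the abscissa iteration are complete, then
\[
\aleps-\eta_j\le R\,(256\,\nu)^{1/3}\,2^{-k/6}.
\]
In particular, with globally optimal searches, $\aleps-\eta_k\le\delta R$ for every $k\ge2\log_2\nu+6\log_2(1/\delta)+16$.
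\end{theo}

\begin{proof}
Let $z_0$ be the center of the disc, and take
\[
[a,b]=[\Im z_0-R,\ \Im z_0+R],\qquad\eta_\star=\aleps,\qquad v(x,y)=\ln^+(\eps\|G(x+\ii y)\|_2).
\]
The half-plane $x\ge\eta_0$ contains no eigenvalue.
By \eqref{eq:svs} and continuity, $v$ has all the properties in Assumption~\ref{ass:v}, except possibly \eqref{eq:slope}.

To verify \eqref{eq:slope}, let $\mathcal M(x)=\sup_y\ln(\eps\|G(x+\ii y)\|_2)$, which is convex for $x\ge\eta_0$ by the three-lines theorem.
A rightmost point of $\svs$ is not an eigenvalue, so $\mathcal M(\aleps)\ge0$.
For $\xi=\Re z_0+2R$, we have $0<\xi-\aleps\le3R$, and $\mathcal M(\xi)\le-(1-d)/3$ by \eqref{eq:decay}.
Convexity now gives \eqref{eq:slope} with $\kappa=(1-d)/(9R)$.

Next, \eqref{eq:growth} shows that $v(\eta_0,y)\le\sum_i\ln(2R/|y-\Im\lambda_i|)$ for $y\in[a,b]$.
The integral of each term over $[a,b]$ is at most
\[
\int_{-R}^R\ln\frac{2R}{|t|}\,dt=2R(1+\ln2)\le3.39R.
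\]
Also $J\le2R\ln^+\Gamma$, and so $J\le3.39R\min\{n,\ln^+\Gamma\}$.

Every solution of $\eps\|G(\eta_i+\ii y)\|_2=1$ is a break point.
Hence each $y$ with $v(\eta_i,y)>0$ lies in a cross section on whose interior $v(\eta_i,\cdot)>0$; that is, $\Psi_i$ bisects the line $x=\eta_i$.
If the step is complete, the heights in $\Psi_i$ are clear from $\eta_{i+1}$.
Theorem~\ref{thm:abstract} applies, and $4.16\cdot2\cdot3.39\cdot9<256$.
\end{proof}

For pseudospectra, the bound involving $\Gamma$ shows that nonnormality costs only a double logarithm.

\begin{coro}
Let $A=V\Lambda V^{-1}$, with $\Lambda$ diagonal and $\chi\coloneqq\|V\|_2\|V^{-1}\|_2>1$.
Apply the abscissa iteration to the $\eps$-pseudospectrum of $A$ with globally optimal searches, starting with a horizontal search through a rightmost eigenvalue.
Then $\aleps-\eta_k\le\delta(\|A\|_2+\eps)$ for every $k\ge2\log_2\ln\chi+6\log_2(1/\delta)+16$.
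\end{coro}

\begin{proof}
The pseudospectrum lies in the disc $|z|\le\|A\|_2+\eps$, and it contains the disc of radius $\eps$ about each eigenvalue.
Thus $\eta_0\ge\alpha(A,I)+\eps$, which gives $\Gamma\le\chi$.
\end{proof}

\begin{rema}
Theorem~\ref{thm:abs} allows multiple singular values, degenerate rightmost points, and a start arbitrarily close to the spectrum.
It counts iterations, each of which consists of one vertical search and up to $\bigO(n)$ horizontal ones.
\end{rema}

\section{The radius algorithm}
\label{sec:rad}

In logarithmic coordinates, circles become vertical lines and rays become horizontal ones.
The ray in \eqref{eq:ray} supplies both edges of the strip, so the bound involves no geometric data at all.

\begin{theo}
\label{thm:rad}
If at least $k$ of the first $j$ steps of the radius iteration are complete, then
\[
\ln\frac{\rhoeps}{\eta_j}\le19\sqrt{\frac n{1-d}}\;2^{-k/6}.
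\]
In particular, with globally optimal searches, the relative error of $\eta_k$ is at most $\delta$ for every $k\ge3\log_2\frac n{1-d}+6\log_2(1/\delta)+26$.
\end{theo}

\begin{proof}
We apply Theorem~\ref{thm:abstract} to the sequence $\ln\eta_i$, with
\[
[a,b]=[\theta_0,\theta_0+2\pi],\qquad\eta_\star=\ln\rhoeps,\qquad v(x,y)=\ln^+(\eps\|G(e^{x+\ii y})\|_2).
\]
By \eqref{eq:ray}, $v$ vanishes on both edges.
Use Lemma~\ref{lem:growth} with $z_0=0$ and $R=\rhoeps$.
The function $\max_y\ln(\eps\|G(e^{x+\ii y})\|_2)$ is convex by the three-circles theorem.
It is nonnegative at $\eta_\star$ and at most $-(1-d)/3$ at $\eta_\star+\ln2$, so \eqref{eq:slope} holds with $\kappa=(1-d)/(3\ln2)$.
The interior of a cross section cannot meet the ray of angle $\theta_0$, since $v$ is positive on the former and zero on the latter.
The cross sections are therefore intervals in $[a,b]$, and their midpoints bisect the line as before.

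Write $e_j=\ln(\rhoeps/\eta_j)$ and $\nu=n/(1-d)\ge1$.
As $|\lambda_i|<\eta_0$, the mean of $\ln|z-\lambda_i|$ over the circle $|z|=\eta_0$ is $\ln\eta_0$.
Hence \eqref{eq:growth} gives $J\le2\pi n(e_0+\ln2)$.
Since $4.16\cdot4\pi^2\cdot3\ln2<342$, inequality \eqref{eq:abstract} becomes
\begin{equation}
\label{eq:radbound}
e_j^3\le342\,\nu\,(e_0+\ln2)\,2^{-k/2}.
\end{equation}
If $e_0\ge19\sqrt\nu$, then $e_0+\ln2\le\frac{20}{19}e_0$, and \eqref{eq:radbound} with $j=k=0$ gives $e_0^2\le360\nu$, a contradiction.
Thus $e_0+\ln2\le20\sqrt\nu$.
Substituting this in \eqref{eq:radbound} finishes the proof, because $342\cdot20<19^3$.
\end{proof}

\section{Lower bounds}
\label{sec:lower}

Our examples are designed as scalar transfer functions.
The familiar device of a large corner entry turns them into pseudospectra.

\begin{lemm}
\label{lem:embed}
Let $g(z)=q(z)/(z-\mu)^2$, where $q$ is a proper rational function of degree $n-2$.
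For each $t>0$, there is a matrix $A_t$ of order $n$, whose eigenvalues are $\mu$ and the poles of $q$, such that for $\eps=t^{-2}$,
\[
\eps(zI-A_t)^{-1}=g(z)\,\mathbf e_1\mathbf e_n^{\mathsf T}+t^{-1}W_1(z)+t^{-2}W_2(z).
\]
Here $W_1$ and $W_2$ are strictly proper, do not depend on $t$, have poles only at these eigenvalues, and have zero $(1,n)$ entry.
Consequently, $\eps\|(zI-A_t)^{-1}\|_2\ge|g(z)|$, and as $t\to\infty$ the difference tends to zero uniformly on every closed set containing no eigenvalue.
\end{lemm}

\begin{proof}
Take a minimal realization $q(z)=\hat D+\hat C(zI-\hat A)^{-1}\hat B$, put
\[
A_t=\begin{bmatrix}\mu&t\hat C&t^2\hat D\\0&\hat A&t\hat B\\0&0&\mu\end{bmatrix},
\]
and invert the block triangular matrix $zI-A_t$.
\end{proof}

\begin{theo}
\label{thm:lower}
Let $0<\delta\le2^{-7}$. Each of the following holds for both the abscissa and the radius iteration, started by a search along the real axis from an eigenvalue that is rightmost and outermost.
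\begin{enumerate}
\item For every $n\ge6$, there is a pseudospectrum of a matrix of order at most $n$ for which the relative error of $\eta_k$ exceeds $\delta$ whenever $k\le\frac1{21}\log_2(n/\delta)-2$.
\item For every $d\in[\frac12,1)$, there is a system of order $4$ with $m=p=1$ and $\eps|D|=d$ for which the relative error of $\eta_k$ exceeds $\delta$ whenever $k\le\frac1{21}\log_2\frac1{1-d}-2$.
\end{enumerate}
Both statements remain true if the midpoints are replaced by any points of the cross sections.
\end{theo}

\begin{proof}
Write $\zeta=z-1$, and let $0<s\le r\le\frac1{16}$.
Consider the open set
\[
\mathcal F\coloneqq\{z:|\zeta|<2s\}\cup\{z:|\zeta|<2r,\ \min(|\Re\zeta|,|\Im\zeta|)>|\zeta|/4\},
\]
which is a small disc with four diagonal petals, and the point $z_1\coloneqq1+re^{\ii\pi/4}$.
In both examples, $1$ will be a pole and the only nonzero eigenvalue, and we will have
\begin{equation}
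\label{eq:flower}
z_1\in\svs\qquad\text{and}\qquad\svs\cap\{|z|\ge1\}\subset\mathcal F.
\end{equation}

We first show that \eqref{eq:flower} forces slow progress.
Use the coordinates $X+\ii Y=\zeta$ for the abscissa and $X+\ii Y=\log z$ for the radius.
For $|\zeta|\le\frac18$, we have $|\log z-\zeta|\le|\zeta|/14$.
So in either case, every point of $\mathcal F$ satisfies
\begin{equation}
\label{eq:cone}
\max(|X|,|Y|)\le\max\{3s,\ 6\min(|X|,|Y|)\}.
\end{equation}
Let $X_k$ be the coordinate corresponding to $\eta_k$.
The initial search has $Y=0$, so $X_0\le3s$.
By \eqref{eq:cone}, every point of a cross section at $X_k$ has $|Y|\le\max\{3s,6X_k\}$, and hence $X_{k+1}\le\max\{18s,36X_k\}$.
Thus $X_k\le3s\cdot36^k$.
On the other hand, $z_1$ has $X>r/2$, and $R_\eps\le2$.
The relative error therefore exceeds $r/8$ as long as $12\cdot36^k\le r/s$.
Since $36^4<2^{21}$, it follows that for any $Q>0$,
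\begin{equation}
\label{eq:criterion}
\text{if }(r/s)^4\ge Q/288\text{ and }k\le\tfrac1{21}\log_2Q-2,\text{ then the relative error exceeds }r/8.
\end{equation}

Now let $q(z)\coloneqq1-s^4/\zeta^4$, so that $q(z_1)=1+s^4/r^4$.
If $|\zeta|\ge2s$ and $\min(|\Re\zeta|,|\Im\zeta|)\le|\zeta|/4$, then $\cos(4\arg\zeta)\ge\frac12$, and so
\[
|q(z)|^2\le1-|s/\zeta|^4+|s/\zeta|^8<1.
\]
Consequently, at every point outside $\mathcal F$,
\begin{equation}
\label{eq:outside}
|q(z)|<1+\frac{s^4}{r^4}\cdot\frac18.
\end{equation}
Indeed, either the preceding estimate applies or $|\zeta|\ge2r$.

For the first statement, take $r=8\delta$, $N=\lfloor(n-2)/4\rfloor\ge n/9$, and $s^4=4r^5/N$, and let
\[
g(z)\coloneqq\frac{q(z)^N}{(1+r)z^2}.
\]
Then $|g(z_1)|\ge(1+4r)/(1+r)^3>1$.
On the closed set $\{|z|\ge1\}\setminus\mathcal F$, \eqref{eq:outside} gives $|g|\le e^{r/2}/(1+r)<1$.
By Lemma~\ref{lem:embed}, for large $t$ the $t^{-2}$-pseudospectrum of a matrix $A_t$ of order $4N+2\le n$ satisfies \eqref{eq:flower}.
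As $(r/s)^4=N/(32\delta)\ge n/(288\delta)$, we can apply \eqref{eq:criterion} with $Q=n/\delta$.

For the second statement, take $\eps=1$, $r=\frac1{16}$, and $s^4=r^4(1-d)/d$, and use a minimal realization of $G=d\,q$.
Then $G(z_1)=1$, and \eqref{eq:outside} gives $|G|<1$ outside $\mathcal F$, so \eqref{eq:flower} holds.
As $(r/s)^4\ge\frac1{2(1-d)}$ and $r/8\ge\delta$, we can apply \eqref{eq:criterion} with $Q=1/(1-d)$.
\end{proof}

Taking the larger of the two lower bounds and comparing with Theorems~\ref{thm:abs} and \ref{thm:rad}, we obtain the main result.

\begin{coro}
\label{cor:sharp}
Let $n\ge6$, $0\le d<1$, $0<\delta\le2^{-7}$, and $L\coloneqq\log_2\frac n{(1-d)\delta}$.
For either iteration with globally optimal searches, let $k_\star$ be the least number of steps that guarantees relative error at most $\delta$ for all problems of order at most $n$ with $\eps\|D\|_2\le d$ and all starts allowed in \S\ref{sec:svs}. Then
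\[
\frac L{42}-2\le k_\star\le6L+27.
\]
For $d=0$, the same bounds hold when only pseudospectra are admitted.
\end{coro}

\section{Horizontal searches via root finding}
\label{sec:root}

The abscissa algorithm of \cite[\S4]{BenM19} avoids computing \eqref{eq:global}.
It sorts the midpoints $\psi\in\Psi_j$ in decreasing order of the first Newton or Halley step, taken from $\eta_j$, for the function
\[
f_\psi(x)\coloneqq\|G(x+\ii\psi)\|_2-\eps^{-1}.
\]
It then sets $x=\eta_j$ and visits the midpoints in turn.
Whenever $f_\psi(x)>0$, a root finder replaces $x$ by a root of $f_\psi$ further to the right, after which $f_\psi$ turns negative.
The final value of $x$ is $\eta_{j+1}$.
The start $\eta_0$ is obtained by running the root finder horizontally from a rightmost eigenvalue.

Theorem~\ref{thm:abs} shows that this algorithm can be slow only through incomplete steps.
For instance, using globally optimal searches at every $i$th iteration guarantees at most $i$ times the iteration count in that theorem.
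Without such a safeguard, long runs of incomplete steps are possible.
The specification in \cite{BenM19} leaves the choice of root open, so we state the property that we use.

\begin{defi}
\label{def:local}
Let $K\ge1$. A root finder is \emph{$K$-local} if, started at $x_0$, it returns $x_1$ whenever the function is positive on $(x_0,x_1)$ and negative on $(x_1,\,x_1+K(x_1-x_0)]$.
\end{defi}

In words, it does not jump over a gap that is $K$ times as long as the distance already traveled.
A routine that returns the nearest sign change is $K$-local for every $K$.

\begin{theo}
\label{thm:root}
For every $K\ge1$ and every integer $N\ge1$, there are $\eps>0$ and a complex matrix of order $n=3N+3$ with the following property.
When the algorithm above is applied to its $\eps$-pseudospectrum, with either ordering and any $K$-local root finder, the relative error of $\eta_N$ exceeds $1/(42K^2)$.
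\end{theo}

With globally optimal searches, Theorem~\ref{thm:abs} guarantees this accuracy after $2\log_2n+\bigO(1+\log K)$ iterations.
The gap between the two algorithms is therefore exponential.

The example is a disc with holes of rapidly increasing size, located at heights $\pm\frac13$ and $\pm\frac23$.
A vertical line that touches a hole at height $\frac13$ has two cross sections, with midpoints near $\frac23$ and $-\frac13$.
Both searches run into new holes, and the next vertical line touches the one at height $-\frac13$.
The pattern then repeats in mirror image.
One further hole per iteration fixes the order of the two searches.
The details are in Appendix~\ref{apdx:root}.

\begin{rema}
The examples in Theorems~\ref{thm:lower} and \ref{thm:root} are badly scaled, and they concern exact arithmetic.
They limit what can be proved about the algorithms, but they do not conflict with the speedups measured in \cite{BenM19}.
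\end{rema}

\section{Conclusion}
\label{sec:conclusion}

With globally optimal searches and exact arithmetic, the criss-cross algorithms converge globally at a universal linear rate, and their worst-case iteration count has order $\log\frac n{(1-d)\delta}$.
Local root finding can raise the dependence on $n$ from logarithmic to at least linear for the abscissa.
We have not determined the exact worst case of the root-finding algorithms or the best constants in Corollary~\ref{cor:sharp}.
Rounding errors and real perturbations are also outside our analysis.

{\small
\begin{thebibliography}{BLO03}

\bibitem[Aik87]{Aik87}
H.~Aikawa. On subharmonic functions in strips. \emph{Ann. Acad. Sci. Fenn. Ser. A I Math.}, 12:119--134, 1987.

\bibitem[BB90]{BoyB90}
S.~Boyd and V.~Balakrishnan. A regularity result for the singular values of a transfer matrix and a quadratically convergent algorithm for computing its $L_\infty$-norm. \emph{Systems Control Lett.}, 15:1--7, 1990.

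\bibitem[BD85]{BoyD85}
S.~Boyd and C.~A. Desoer. Subharmonic functions and performance bounds on linear time-invariant feedback systems. \emph{IMA J. Math. Control Inform.}, 2:153--170, 1985.

\bibitem[BLO03]{BurLO03}
J.~V. Burke, A.~S. Lewis, and M.~L. Overton. Robust stability and a criss-cross algorithm for pseudospectra. \emph{IMA J. Numer. Anal.}, 23:359--375, 2003.

\bibitem[BM19]{BenM19}
P.~Benner and T.~Mitchell. Extended and improved criss-cross algorithms for computing the spectral value set abscissa and radius. \emph{SIAM J. Matrix Anal. Appl.}, 40:1325--1352, 2019. arXiv:1712.10067.

\bibitem[Bye88]{Bye88}
R.~Byers. A bisection method for measuring the distance of a stable matrix to the unstable matrices. \emph{SIAM J. Sci. Statist. Comput.}, 9:875--881, 1988.

\bibitem[Car33]{Car33}
T.~Carleman. Sur une in\'egalit\'e diff\'erentielle dans la th\'eorie des fonctions analytiques. \emph{C. R. Acad. Sci. Paris}, 196:995--997, 1933.

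\bibitem[HP05]{HinP05}
D.~Hinrichsen and A.~J. Pritchard. \emph{Mathematical Systems Theory I}. Springer, 2005.

\bibitem[MM24]{MehM24}
V.~Mehrmann and E.~Mengi. Minimization of the pseudospectral abscissa of a quadratic matrix polynomial. arXiv:2409.04297, 2024.

\bibitem[MO05]{MenO05}
E.~Mengi and M.~L. Overton. Algorithms for the computation of the pseudospectral radius and the numerical radius of a matrix. \emph{IMA J. Numer. Anal.}, 25:648--669, 2005.

\bibitem[NP26]{NofP26}
V.~Noferini and F.~Poloni. Matrix nearness problems revisited. arXiv:2610.40313, 2026.

\bibitem[TE05]{TreE05}
L.~N. Trefethen and M.~Embree. \emph{Spectra and Pseudospectra}. Princeton University Press, 2005.

\end{thebibliography}
}

\appendix

\section{Proof of Theorem~\ref{thm:root}}
\label{apdx:root}

\subsection{The example}

Fix $K$ and $N$, let $h=2K$, and define
\[
g_0(z)=\frac{1+h^2}{(z+h)^2},\qquad
\gamma(y)=|g_0(\ii y)|=\frac{1+h^2}{y^2+h^2},\qquad
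c(y)=\frac{\gamma(y)-1}{\gamma(y)+1}=\frac{1-y^2}{1+y^2+2h^2}.
\]
Then $\gamma(y)>1$ exactly when $|y|<1$, and in that case $0<c(y)<1/(8K^2)$.
For such $y$, the function
\begin{equation}
\label{eq:profile}
\xi\mapsto\gamma(y)\,\frac{|\xi-1|}{\xi+1}
\end{equation}
exceeds $1$ on $[0,c(y))$ and crosses $1$ with nonzero slope at $c(y)$.
It is less than $1$ on $(c(y),1/c(y))$, an interval that contains $(c(y),2K+1]$.

Let $y_j=(-1)^j/3$, and define heights $s_0,\dots,s_{3N}$ by
\[
s_0=y_0,\qquad s_{3j-2}=s_{3j}=y_j,\qquad s_{3j-1}=-2y_j\qquad(1\le j\le N).
\]
For a small $\tau>0$, let $r_\ell=\tau^{3^{3N-\ell}}$, so that $r_{\ell-1}=r_\ell^3$ and $r_{3N}=\tau$. Put
\[
\beta_\ell(z)=\frac{z-\ii s_\ell-r_\ell}{z-\ii s_\ell+r_\ell},\qquad g=g_0\prod_{\ell=0}^{3N}\beta_\ell.
\]
All asymptotic notation below refers to $\tau\to0$, with $K$ and $N$ fixed.
For $x\ge0$,
\begin{equation}
\label{eq:blaschke}
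1-|\beta_\ell(x+\ii y)|^2=\frac{4r_\ell x}{(x+r_\ell)^2+(y-s_\ell)^2}\le4\min\Big\{\frac x{r_\ell},\frac{r_\ell}x\Big\},
\end{equation}
while $|\beta_\ell|\ge1$ for $x\le0$.

Lemma~\ref{lem:embed}, with $\mu=-h$, gives matrices $A_t$ of order $3N+3$ whose unique rightmost eigenvalue is $-r_0+\ii s_0$.
Let $\eps=t^{-2}$ and $f(z)=\eps\|(zI-A_t)^{-1}\|_2\ge|g(z)|$.
We choose $t$ so large, depending on $\tau$, that:
\begin{itemize}
\item on $\{\Re z\ge0\}\cup\{|z|\ge3h\}$, we have $f-|g|\le r_0$, and all singular values of $\eps(zI-A_t)^{-1}$ other than the largest are less than $1$;
\item on the compact set $\{\Re z\ge0,\ |g(z)|\ge\frac12\}$, the first and second partial derivatives of $f-|g|$ are at most $r_0$ in modulus.
\end{itemize}
The second requirement can be met because, where $g\ne0$, the largest singular value is simple at $1/t=0$, and so is real analytic in $(\Re z,\Im z,1/t)$ nearby.
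By the first, the break points on vertical lines in the right half-plane are exactly the solutions of $f=1$.

Each $\beta_\ell$ tends to $1$ uniformly away from $\ii s_\ell$.
Since $|g_0(1/(3h))|>1$, and $|g_0|\le\frac12$ for $|z|\ge3h$, for small $\tau$ we have
\begin{equation}
\label{eq:size}
\aleps\ge\frac1{6K},\qquad R_\eps\le6K.
\end{equation}
At $z=\ii s_\ell+r_\ell\omega$, every factor of the product other than $\beta_\ell$ tends to $1$ or $-1$, locally uniformly for $\Re\omega>0$.
These factors are holomorphic, so
\begin{equation}
\label{eq:zoom}
f(\ii s_\ell+r_\ell\omega)\to\gamma(s_\ell)\,\frac{|\omega-1|}{|\omega+1|}
\end{equation}
locally uniformly for $\Re\omega>0$, together with two derivatives wherever the limit exceeds $\frac12$.

\subsection{Horizontal searches}

\begin{lemm}
\label{lem:hor}
Let $\psi=s_\ell+o(r_\ell)$ and $0<x_0=o(r_\ell)$, and suppose that $r_i=o(x_0)$ for every $i<\ell$ with $s_i=s_\ell$.
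Then, for small $\tau$, $f(x_0+\ii\psi)>1$, and a $K$-local root finder started at $x_0$ on the line $\Im z=\psi$ returns $(c(s_\ell)+o(1))r_\ell$.
The same conclusion about the root holds for $\ell=0$, $\psi=s_0$, and $x_0=-r_0$.
\end{lemm}

\begin{proof}
By \eqref{eq:blaschke}, for $i\ne\ell$ we have $|\beta_i(x+\ii\psi)|\to1$ uniformly for $x\in[x_0,(2K+1)r_\ell]$.
On this interval, $f(x+\ii\psi)$ thus differs by $o(1)$ from \eqref{eq:profile}, with $y=s_\ell$ and $\xi=x/r_\ell$.
By \eqref{eq:zoom}, the derivatives in $\xi$ also converge near $\xi=c(s_\ell)$.
So $f-1$ has a single root $x_1=(c(s_\ell)+o(1))r_\ell$ in the interval, and it is positive before and negative after this root.
In the case $x_0=-r_0$, the same argument applies on $[0,(2K+1)r_0]$, and $f\ge|g_0|>1$ for $x\in(-r_0,0]$.
In both cases $x_0\ge-r_\ell$ and $c(s_\ell)<1$, so $x_1+K(x_1-x_0)<(2K+1)r_\ell$ for small $\tau$.
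The root finder therefore returns $x_1$.
\end{proof}

\subsection{One iteration}

We claim that, for $0\le j\le N$,
\begin{equation}
\label{eq:induct}
\eta_j=(c(y_j)+o(1))\,r_{3j},\qquad f(\eta_j+\ii\psi_j)=1\quad\text{for some }\psi_j=y_j+o(r_{3j}).
\end{equation}
For $j=0$, this is Lemma~\ref{lem:hor}.
Assume it for $j-1$, and write $\eta=\eta_{j-1}$ and $i=3j-3$, so that $s_i=y_{j-1}$.

\emph{The vertical search.}
By \eqref{eq:blaschke}, uniformly in $y$,
\[
f(\eta+\ii y)=\gamma(y)\,|\beta_i(\eta+\ii y)|+o(1),\qquad
1-|\beta_i(\eta+\ii y)|^2\le\frac{4r_i\eta}{(y-s_i)^2}.
\]
Hence there is a constant $M$ such that every break point either is within $o(1)$ of $\pm1$ or satisfies $|y-s_i|\le Mr_i$.
Near $y=\pm1$, the function $f(\eta+\ii y)$ converges to $\gamma(y)$ with its first derivative, and \eqref{eq:blaschke} shows that it equals $\gamma(y)+\bigO(\eta)$.
Since $\gamma'(\pm1)\ne0$, there is exactly one break point near each of $\pm1$, located at $\pm1+\bigO(r_i)$.

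Near $s_i$, \eqref{eq:zoom} shows that $f(\eta+\ii(s_i+r_iu))^2$ converges in $C^2$, for $|u|\le M$, to
\[
\gamma(s_i)^2\,\frac{(1-c(s_i))^2+u^2}{(1+c(s_i))^2+u^2}.
\]
This limit exceeds $1$ except at $u=0$, where it equals $1$ and has a positive second derivative.
So the part of the line near $s_i$ where $f\le1$ is empty, a point, or an interval on whose interior $f<1$.
It is not empty, since it contains the height $\psi_{j-1}$.
There are thus exactly two cross sections.
Their midpoints are $(y_{j-1}\pm1)/2+\bigO(r_i)$, that is,
\[
\psi=y_j+\bigO(r_i)\qquad\text{and}\qquad\psi'=-2y_j+\bigO(r_i).
\]

\emph{The order of the searches.}
Let $z$ be $\eta+\ii\psi$ or $\eta+\ii\psi'$, and let $s$ be the corresponding height $y_j$ or $-2y_j$.
Note that $s\ne s_i$.
With $w=z-\ii s_\ell$,
\[
(\log\beta_\ell)'(z)=\frac{2r_\ell}{w^2-r_\ell^2},\qquad(\log\beta_\ell)''(z)=\frac{-4r_\ell w}{(w^2-r_\ell^2)^2}.
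\]
Both derivatives are $\bigO(1)$ if $s_\ell\ne s$.
They are also $\bigO(1)$ if $s_\ell=s$ and $\ell<i$, because then $|w|\ge\eta$ and $r_\ell\le r_i^3$.
If $s_\ell=s$ and $\ell>i$, then $w=\bigO(r_i)=o(r_\ell)$, and they equal $-(2+o(1))/r_\ell$ and $o(r_\ell^{-2})$, respectively.
Now let $\ell$ be the first index above $i$ with $s_\ell=s$.
At $z$, the value and horizontal derivatives of $f$ are
\[
f=\gamma(s)+o(1),\qquad f_x=-\frac{2\gamma(s)+o(1)}{r_\ell},\qquad f_{xx}=\frac{4\gamma(s)+o(1)}{r_\ell^2}.
\]
The Newton and Halley steps for $f-1$ are therefore
\[
\Big(\frac{\gamma(s)-1}{2\gamma(s)}+o(1)\Big)r_\ell\qquad\text{and}\qquad(c(s)+o(1))\,r_\ell.
\]
We have $\ell=3j-2$ for $\psi$ and $\ell=3j-1$ for $\psi'$.
So under either ordering, $\psi'$ is searched first.

\emph{The horizontal searches.}
By Lemma~\ref{lem:hor} with $\ell=3j-1$, the search along $\psi'$ from $\eta$ returns $x'=(c(2y_j)+o(1))r_{3j-1}$.
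The search along $\psi$ starts from $x'$.
As $r_{3j-2}=o(x')$ and $x'=o(r_{3j})$, Lemma~\ref{lem:hor} applies with $\ell=3j$.
This search is therefore carried out, and it returns $\eta_j=(c(y_j)+o(1))r_{3j}$.
Thus \eqref{eq:induct} holds for $j$, with $\psi_j=\psi$.

\medskip
Taking $j=N$ gives $\eta_N=\bigO(\tau)$.
By \eqref{eq:size}, for small $\tau$ we have $\aleps-\eta_N>1/(7K)\ge R_\eps/(42K^2)$, which proves Theorem~\ref{thm:root}.\qed

\end{document}
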